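# THE COST OF SIMPLE POLICIES FOR THE STOCHASTIC CASH BALANCE PROBLEM WITH FIXED COSTS

Claude

*Autonomous unpublished manuscript*

In the stochastic cash balance problem, a firm facing independent demands of either sign can raise or lower its inventory in every period, at a fixed plus a proportional cost. An optimal policy orders up to $T$ below a point $t$ and returns down to $U$ above a point $u$. It may also transact between $t$ and $u$, in a pattern that is only partly understood. We ask what it costs to omit these transactions. For nonnegative cost parameters and nonnegative convex holding and penalty costs, the resulting two-sided $(s,S)$ policy costs at most twice the optimum. Examples with time-dependent holding costs show that the factor 2 is sharp for every pair of fixed costs that are not both zero. If exactly one fixed cost is positive, a different choice of the four parameters, which may depend on the initial inventory, achieves the factor $e/(e-1)$. In that case no two-sided $(s,S)$ policy has a better worst-case guarantee.

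## 1. INTRODUCTION

A firm reviews its cash, or its stock of a returnable product, once per period. It can order or return any amount, paying a fixed cost ($K$ for an order, $Q$ for a return) and a unit cost ($k$ or $q$). A random demand, positive or negative, then occurs, and a convex holding or penalty cost is charged. The natural rule for this problem has four parameters: a reorder point, an order-up-to level, a return-down-to level, and a return point. Following Neave [13], we call such a rule a *simple policy*.

Simple policies are optimal when there are no fixed costs (Eppen and Fama [4], Whisler [15]). They are also optimal in the Brownian model of Constantinides and Richard [3]. Under periodic review with fixed costs, the situation is different. Girgis [7] treated the case of one fixed cost, and Neave [13] showed that with two fixed costs simple policies need not be optimal.

Chen and Simchi-Levi [2] described the optimal policy using symmetric $K$-convexity [1] and the $(K,Q)$-convexity of Ye and Duenyas [16]. Semple [14] found that a weaker convexity property suffices for the structural results of [16]. Feinberg and Lewis [6] considered the infinite horizon, and Federgruen, Liu, and Lu [5] added capacity limits.

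The description in [2] provides four numbers $t_n\le T_n\le U_n\le u_n$ for each period $n$. It determines the optimal action outside $(t_n,u_n)$, but only on part of that interval. A firm that reads this description might simply do nothing on all of $(t_n,u_n)$. How much can it lose? The structural results do not say, and we know of no previous bound on the ratio between the cost of a simple policy and the optimal cost in this model.

Constant-factor guarantees are known elsewhere in inventory theory. Examples are the balancing policies of Levi, Pál, Roundy, and Shmoys [11] and Levi and Shi [12], and the threshold policies for multilocation systems of John et al. [9] and Hu [8]. Those models do not involve returns.

In this article we assume that all costs are nonnegative and prove two results.

First, the $(t,T,U,u)$ policy exceeds the optimal cost by at most the lower convex envelope of the optimal cost-to-go function. It is therefore within a factor 2 of optimal for all cost parameters, horizons, and initial inventory levels. With time-dependent holding costs, the factor is sharp for every $(K,Q)\ne(0,0)$.

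Second, we determine the worst case of the *best* simple policy for a given initial inventory in the model of Girgis, where $K>0=Q$. It is exactly $e/(e-1)\approx1.582$. When $K\ge Q>0$ and there are no unit costs, we obtain the upper bound $1/(1-e^{-K/(K+Q)})$, which is asymptotically sharp as $Q/K\to0$. We do not determine the exact constant of the best simple policy when both fixed costs are positive.

The use of convex minorants goes back to Neave [13]. The exponential averaging over a parameter in the second result is borrowed from online algorithms; see Karlin, Kenyon, and Randall [10].

Section 2 presents the model and three lemmas. Section 3 contains the two guarantees and the matching lower bounds, and Section 4 lists open questions. The examples behind the lower bounds are analyzed in the Appendix.

## 2. MODEL

Periods are numbered backward, from $N$ to 1. Moving the inventory level from $x$ to $y$ costs

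$$c(y,x)=K\mathbf 1\{y>x\}+Q\mathbf 1\{y<x\}+v(y,x),\qquad v(y,x)=k(y-x)^++q(x-y)^+.$$

We call $y$ the *decision*. After the decision in period $n$, the demand $\xi_n$ is subtracted and a holding or penalty cost $l_n(y-\xi_n)$ is paid. Its expectation is denoted by $L_n(y)$. The discount factor is $\gamma\in(0,1]$.

**ASSUMPTION 1:** *The parameters $K,Q,k,q$ are nonnegative. The demands are independent and have finite means. Each $L_n$ is finite, nonnegative, and convex, with $ky+L_n(y)\to\infty$ as $y\to-\infty$ and $-qy+L_n(y)\to\infty$ as $y\to\infty$.*

The growth conditions are those of [2,13]. We require nonnegative costs so that ratios of costs are meaningful. Assumption 1 is in force throughout.

Write $\mathcal E_nf(y)=\gamma E\{f(y-\xi_n)\}$. The optimal cost-to-go functions satisfy $C_0=0$ and

$$C_n(x)=\min_y\{c(y,x)+H_n(y)\},\qquad H_n=L_n+\mathcal E_nC_{n-1}. \tag{1}$$

We have $0\le C_n(x)\le c(0,x)+H_n(0)$, and by induction $H_n$ and $C_n$ are finite and continuous. Moreover,

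$$ky+H_n(y)\to\infty\quad\text{and}\quad -qy+H_n(y)\to\infty\qquad\text{as }|y|\to\infty. \tag{2}$$

Let $T_n$ and $U_n$ be the largest minimizers of these two functions, respectively. Then $T_n\le U_n$. Define

$$t_n=\min\{y: H_n(y)\le K+k(T_n-y)+H_n(T_n)\},$$

$$u_n=\max\{y: H_n(y)\le Q+q(y-U_n)+H_n(U_n)\}.$$

By continuity, the defining inequalities are equalities at $t_n$ and $u_n$.

Chen and Simchi-Levi [2] showed that it is optimal to order up to $T_n$ when $x\le t_n$ and to return down to $U_n$ when $x\ge u_n$. For $K=Q$, their result leaves the action undetermined on $(t_n,(t_n+T_n)/2)$ and on $((U_n+u_n)/2,u_n)$. For $K>Q$, it also allows returns to levels other than $U_n$.

**DEFINITION 2.1:** *A simple policy is given by numbers $s_n\le S_n\le Z_n\le z_n$, $n=1,\dots,N$. In period $n$ it orders up to $S_n$ if $x<s_n$, returns down to $Z_n$ if $x>z_n$, and stays put if $s_n<x<z_n$. At $s_n$ and $z_n$, either adjacent action may be prescribed. The $(t,T,U,u)$ policy is the simple policy with parameters $t_n,T_n,U_n,u_n$ that transacts at both endpoints.*

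We use one result from [2, Thms. 3.1 and 3.2]: the function $C_n$ is $(K,Q)$-convex. We need only the following consequence, which is the weak form of the property considered by Semple [14]. For $a<b$ and $\lambda\in[0,1]$,

$$C_n((1-\lambda)a+\lambda b)\le(1-\lambda)\bigl(C_n(a)+Q\bigr)+\lambda\bigl(C_n(b)+K\bigr). \tag{3}$$

The next two lemmas collect elementary facts, several of which appear in [2,13]. Their proofs use only (2), the nonnegativity of the costs, and the convexity of $L_n$. This will matter in Section 3.2.

**LEMMA 1:**

(a) *$C_n(x)\le c(y,x)+C_n(y)$ for all $x$ and $y$.*

(b) *If $y$ is an optimal decision at $x$, then $C_n(x)\ge L_n(y)+\mathcal E_nC_{n-1}(x)$.*

(c) *Every optimal decision lies in $[t_n,u_n]$. For $x\le t_n$ we have $C_n(x)=K+k(T_n-x)+H_n(T_n)$, and for $x\ge u_n$ we have $C_n(x)=Q+q(x-U_n)+H_n(U_n)$.*

**PROOF:** The cost $c$ satisfies the triangle inequality, which gives (a). Applying (a) in period $n-1$ gives $\mathcal E_nC_{n-1}(x)\le c(y,x)+\mathcal E_nC_{n-1}(y)$, and (b) follows.

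If $y>u_n$, then $H_n(y)>c(U_n,y)+H_n(U_n)$. By the triangle inequality, $U_n$ is a strictly better decision than $y$ at every $x$. In the same way, $T_n$ is strictly better than any $y<t_n$. The two formulas in (c) now follow from the definitions of the four parameters. ∎

Let $\underline C_n$ be the lower convex envelope of $C_n$, that is, the supremum of its affine minorants. Put $G_n=L_n+\mathcal E_n\underline C_{n-1}$. This function is convex and satisfies $G_n\le H_n$. Let $p_n(x)$ be the point of $[T_n,U_n]$ nearest to $x$.

**LEMMA 2:** *Write $p=p_n(x)$.*

(a) *$\underline C_n(x)\le v(y,x)+\underline C_n(y)$ for all $y$. If an order is optimal at $x$, then $\underline C_n(x)\le C_n(x)-K$. If a return is optimal at $x$, then $\underline C_n(x)\le C_n(x)-Q$.*

(b) *If $x\le T_n$ or $x\ge U_n$, then $\underline C_n(x)=v(p,x)+H_n(p)$.*

(c) *For all $x$, we have $\underline C_n(x)\ge v(p,x)+G_n(p)\ge L_n(p)+\mathcal E_n\underline C_{n-1}(x)$.*

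(d) *If $K\ge Q$, then $C_n\le\underline C_n+K$, and the smallest optimal decision at $x$ is at most $\min\{u_n,\max\{x,T_n\}\}$.*

**PROOF:** Since $C_n(x)\le c(0,x)+H_n(0)$, every affine minorant of $C_n$ has slope in $[-k,q]$. This proves the first inequality in (a). It implies $\underline C_n(x)\le v(y,x)+H_n(y)$, which gives the rest of (a) and the upper bound in (b).

Conversely, let $\ell\le H_n$ be affine with slope in $[-k,q]$. Then $\ell(x)\le v(y,x)+H_n(y)$ for all $y$, so $\ell\le\underline C_n$. This applies to

$$\ell_T(x)=k(T_n-x)+H_n(T_n)\quad\text{and}\quad \ell_U(x)=q(x-U_n)+H_n(U_n),$$

and (b) follows.

For the first inequality in (c), part (b) leaves only the case $T_n<x<U_n$. Take a supporting line of $G_n$ at $x$.

- If its slope is in $[-k,q]$, the line lies below $\underline C_n$.
- If its slope exceeds $q$, then $G_n(x)\le G_n(U_n)-q(U_n-x)\le\ell_U(x)$.
- If its slope is below $-k$, then similarly $G_n(x)\le\ell_T(x)$.

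In each case $G_n(x)\le\underline C_n(x)$. The second inequality in (c) follows from (a) in period $n-1$.

We prove (d) by induction. If $C_{n-1}\le\underline C_{n-1}+K$, then $H_n\le G_n+K$. Hence $C_n\le\underline C_n+K$ on $[T_n,U_n]$ by (c). Outside this interval the same bound follows from (b).

Now let $T_n\le x<y$. The convex function $w\mapsto kw+G_n(w)$ is at most $ky+H_n(y)$ at both $w=T_n$ and $w=y$, hence also at $w=x$. Therefore $H_n(x)\le K+k(y-x)+H_n(y)$, so ordering is no better than staying put. For $x<T_n$, no order is better than the order up to $T_n$. Together with Lemma 1(c), this proves (d). ∎

The next lemma is the key step toward the factor 2. For $a<x<b$ with $x=(1-\lambda)a+\lambda b$, and for a function $f$, define

$$\Phi^+[f]=(1-\lambda)f(a)+\lambda f(b)+\lambda K+k(b-x)+f(b),$$

$$\Phi^-[f]=(1-\lambda)f(a)+\lambda f(b)+(1-\lambda)Q+q(x-a)+f(a).$$

**LEMMA 3:** *If an order or a return is optimal at $a$ or at $b$ in period $n$, then*

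$$C_n(x)+\underline C_n(x)\le\min\{\Phi^+[C_n],\Phi^-[C_n]\}.$$

**PROOF:** Reflecting the inventory axis exchanges $(K,k)$ with $(Q,q)$ and $\Phi^+$ with $\Phi^-$. It therefore suffices to treat $\Phi^+$. We drop the index $n$ and put

$$\chi=(1-\lambda)C(a)+\lambda C(b),\qquad \beta=k(b-x)+C(b),$$

so that $\Phi^+[C]=\chi+\beta+\lambda K$. There are four cases.

*Case 1: An order is optimal at $b$.* Ordering from $x$ up to the same level gives $C(x)\le\beta$. Convexity gives $\underline C(x)\le\chi$.

*Case 2: An order is optimal at $a$.* Lemma 1(a) gives $C(x)\le K+\beta$. Convexity and Lemma 2(a) give $\underline C(x)\le\chi-(1-\lambda)K$.

*Case 3: A return is optimal at $b$.* By (3), $C(x)\le\chi+\lambda K+(1-\lambda)Q$. By Lemma 2(a), $\underline C(x)\le k(b-x)+\underline C(b)\le\beta-Q$.

*Case 4: A return to some $y<a$ is optimal at $a$.* Lemma 2(a) gives $\underline C(x)\le\beta$, so it suffices to show that $C(x)\le\chi+\lambda K$. Let $g(w)=C(w)-qw$. Then $g(a)=Q+H(y)-qy\ge Q+g(y)$. Returning from $x$ to $y$ shows that $g(x)\le g(a)$.

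Write $x=(1-\mu)y+\mu b$, where $\mu>\lambda$. By (3),

$$g(x)\le(1-\mu)(g(y)+Q)+\mu(g(b)+K)\le(1-\mu)g(a)+\mu(g(b)+K).$$

Consequently,

$$g(x)-g(a)\le\min\{0,\ \mu(g(b)+K-g(a))\}\le\lambda(g(b)+K-g(a)),$$

which is the required inequality. ∎

## 3. MAIN RESULTS

### 3.1. The $(t,T,U,u)$ Policy

Let $B_n(x)$ be the expected cost of the $(t,T,U,u)$ policy with $n$ periods left and initial inventory $x$, and let $B_0=0$.

**THEOREM 3.1:** *Under Assumption 1, for all $n$ and $x$,*

$$B_n(x)\le C_n(x)+\underline C_n(x)\le2C_n(x). \tag{4}$$

**PROOF:** We prove (4) by induction, together with the following inequality:

$$B_n(x)\le\min\{\Phi^+[C_n],\Phi^-[C_n]\}\qquad\text{for all }a<x<b. \tag{5}$$

Both hold for $n=0$. Assume that they hold for $n-1$, and put $J_n=L_n+\mathcal E_nB_{n-1}$.

Apply (5) for $n-1$ to the points $a-\xi_n<x-\xi_n<b-\xi_n$, take expectations, and multiply by $\gamma\le1$. Since $L_n$ is convex and nonnegative, we obtain

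$$J_n(x)\le\min\{\Phi^+[H_n],\Phi^-[H_n]\}\qquad\text{for all }a<x<b. \tag{6}$$

Also, (4) for $n-1$ implies $J_n\le2H_n$.

We first prove (4). Suppose that $x\le t_n$. By Lemmas 1(c) and 2(b),

$$B_n(x)\le K+k(T_n-x)+2H_n(T_n)\le C_n(x)+\underline C_n(x).$$

The case $x\ge u_n$ is symmetric.

Now let $t_n<x<u_n$, so that $B_n(x)=J_n(x)$. Let $y$ be an optimal decision at $x$, and let $p=p_n(x)$. We consider three cases.

*Case 1: $x$ belongs to the closed interval with endpoints $y$ and $p$.* Then $L_n(x)\le L_n(y)+L_n(p)$. The induction hypothesis and Lemmas 1(b) and 2(c) give

$$J_n(x)\le\bigl[L_n(y)+\mathcal E_nC_{n-1}(x)\bigr]+\bigl[L_n(p)+\mathcal E_n\underline C_{n-1}(x)\bigr]\le C_n(x)+\underline C_n(x).$$

*Case 2: $y>x$ and $p>x$.* Here $t_n<x<T_n$ and ordering is optimal, so $C_n(x)=K+k(T_n-x)+H_n(T_n)$. Take $a=t_n$ and $b=T_n$. Since $H_n(t_n)=K+k(T_n-t_n)+H_n(T_n)$,

$$(1-\lambda)H_n(t_n)+\lambda H_n(T_n)+\lambda K=C_n(x).$$

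By Lemma 2(b), the remaining two terms of $\Phi^+[H_n]$ sum to $\underline C_n(x)$. Thus (6) gives (4).

*Case 3: $y<x$ and $p<x$.* Here $U_n<x<u_n$ and returning is optimal. With $a=U_n$ and $b=u_n$, the same calculation gives $\Phi^-[H_n]=C_n(x)+\underline C_n(x)$. Again (6) gives (4).

It remains to prove (5). If a transaction is optimal at $a$ or at $b$, then (5) follows from (4) and Lemma 3. Otherwise staying put is optimal at both points. Then $C_n=H_n$ at $a$ and $b$, and $t_n\le a<x<b\le u_n$ by Lemma 1(c). Hence $B_n(x)=J_n(x)$, and (5) is (6). ∎

The guarantee extends to the discounted infinite horizon, where it requires just four numbers in total.

**COROLLARY 3.2:** *Suppose that $\gamma<1$, the demands are identically distributed, and $L_n=L$ for all $n$. Let $C$ be the optimal infinite-horizon cost, and define $t,T,U,u$ from $H=L+\mathcal EC$. The stationary $(t,T,U,u)$ policy costs at most $C+\underline C\le2C$.*

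**PROOF:** Resetting the inventory to zero in every period shows that $H_n(0)$ is bounded in $n$. We have

$$kt_n+L(t_n)\le K+H_n(0)\quad\text{and}\quad -qu_n+L(u_n)\le Q+H_n(0).$$

Hence all the intervals $[t_n,u_n]$ lie in one bounded interval $I$. Following an optimal $n$-period policy and then acting optimally for one more period gives

$$0\le C_{n+1}-C_n\le\gamma^n\sup_{y\in I}E\{C_1(y-\xi)\}\qquad(n\ge1).$$

Thus $C_n$ converges uniformly. The limit is the optimal cost $C$, which is continuous, is a fixed point of (1), and satisfies (3).

Now repeat the proof of Theorem 3.1 with $C_n=C$ for every $n\ge0$ and with $B_0=0$. It bounds the cost of the first $n$ periods of the stationary policy by $C+\underline C$. Let $n\to\infty$. ∎

The factor in Theorem 3.1 cannot be reduced for any pair of fixed costs other than $(0,0)$.

**THEOREM 3.3:** *Let $K+Q>0$, $k=q=0$, and $\gamma=1$. For every $\varepsilon>0$, there is a finite-horizon instance with zero demand and time-dependent costs $L_n$ in which $B_N(0)\ge(2-\varepsilon)C_N(0)>0$.*

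The proof is in the Appendix.

### 3.2. The Best Simple Policy

We now allow the four parameters to be chosen freely. By symmetry, we may take $K\ge Q$.

**THEOREM 3.4:** *Let Assumption 1 hold, with $K\ge Q$ and $K>0$. Suppose that $Q=0$ or that $k=q=0$. For every horizon $N$ and initial inventory $x$, there is a simple policy whose expected cost is at most*

$$\frac{C_N(x)}{1-e^{-\kappa}},\qquad\text{where }\kappa=\frac K{K+Q}.$$

*For $Q=0$, the factor is $e/(e-1)$.*

The proof splits the cost into two parts and scales one part by a parameter $\theta$. From the scaled problem we construct a simple policy whose true cost is at most the scaled optimal cost plus its derivative in $\theta$. We then average over $\theta$.

Set $\sigma_1=k$ and $\sigma_n=(1-\gamma)k$ for $n\ge2$. Let $w_n$ minimize $L_n(y)+\sigma_ny$. Define

$$L_n^-(y)=\begin{cases}L_n(y)-L_n(w_n)+\sigma_n(y-w_n)&\text{if }y\le w_n\\0&\text{if }y>w_n,\end{cases}\qquad L_n^+=L_n-L_n^-.$$

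Both functions are convex and nonnegative. The function $L_n^-$ is nonincreasing and tends to infinity as $y\to-\infty$. The function $L_n^+(y)+\sigma_ny$ is nondecreasing and bounded below.

Let $\bar c(y,x)=(K+Q)\mathbf 1\{y>x\}+Q\mathbf 1\{y<x\}$. For $0<\theta\le\kappa$, the *$\theta$-problem* is the cash balance problem with one-period cost

$$v(y,x)+L_n^+(y)+\theta\bigl[\bar c(y,x)+L_n^-(y)\bigr]. \tag{7}$$

Its fixed costs are $\theta(K+Q)\ge\theta Q$. Since (7) is at most the original one-period cost, its cost-to-go functions satisfy $C_n^\theta\le C_n$.

The $\theta$-problem satisfies (2). The only limit that needs checking is that of $ky+H_n^\theta(y)$ as $y\to-\infty$. For $n\ge2$, induction gives $kx+C_{n-1}^\theta(x)\ge\min_y\{ky+H^\theta_{n-1}(y)\}>-\infty$. Hence $(k-\sigma_n)y+\mathcal E_nC^\theta_{n-1}(y)$ is bounded below, and for $n=1$ this expression vanishes. Adding $\sigma_ny+L_n^+(y)+\theta L_n^-(y)$ gives the limit.

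Lemmas 1 and 2 therefore apply to the $\theta$-problem. Let $\pi_\theta$ be its optimal policy that always takes the smallest optimal decision. Let $P_n^\theta(x)$ be the expected discounted sum, under $\pi_\theta$, of the bracketed terms in (7).

**LEMMA 4:** *Under the hypotheses of Theorem 3.4, for each $\theta\in(0,\kappa]$ there is a simple policy whose cost in the original problem is at most $C_n^\theta(x)+P_n^\theta(x)$ for all $n$ and $x$.*

**PROOF:** In this proof, $T_n$, $U_n$, $u_n$, and $G_n$ refer to the $\theta$-problem.

*Step 1: An auxiliary program.* Define $R_0=0$, $F_n=L_n^-+\mathcal E_nR_{n-1}$, and

$$R_n(x)=\min\bigl\{\bar c(y,x)+F_n(y):\ y\le\min\{u_n,\max\{x,T_n\}\}\bigr\}. \tag{8}$$

The decision $T_n$ is always feasible, so $R_n$ is bounded. By induction and Fatou's lemma, $F_n$ and $R_n$ are lower semicontinuous. The minimum is attained because $F_n(y)\to\infty$ as $y\to-\infty$. By Lemma 2(d), the decisions of $\pi_\theta$ are feasible in (8). Hence

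$$R_n\le P_n^\theta. \tag{9}$$

Let $x<x'$. Every $y$ that is feasible at $x$ is feasible at $x'$, and $\bar c(y,x')\le\bar c(y,x)+Q$. Thus $R_n(x')\le R_n(x)+Q$. Since this holds in every period and $L_n^-$ is nonincreasing,

$$F_n(x')\le F_n(x)+Q\qquad\text{whenever }x<x'. \tag{10}$$

*Step 2: The policy.* Let $S_n$ and $Z_n$ be the largest minimizers of $F_n$ on $(-\infty,T_n]$ and on $(-\infty,u_n]$, respectively. Put $z_n=u_n$ and

$$s_n=\sup\{x:F_n(x)>K+Q+F_n(S_n)\}.$$

The set in braces is nonempty and open, and by (10) it lies below $S_n$. Hence $s_n\le S_n\le Z_n\le z_n$, and no $x\ge s_n$ belongs to the set.

Consider the simple policy with these parameters that stays put on $[s_n,z_n]$. Let $\hat y$ be its decision at $x$. We claim that

$$K\mathbf 1\{\hat y>x\}+Q\mathbf 1\{\hat y<x\}+F_n(\hat y)\le R_n(x). \tag{11}$$

If $x>u_n$, both sides equal $Q+F_n(Z_n)$. If $x\le u_n$, then by (10) no return in (8) is better than staying put. Therefore

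$$R_n(x)\ge\min\{F_n(x),\ K+Q+F_n(S_n)\}.$$

For $x\ge s_n$, this minimum is $F_n(x)$. For $x<s_n$, there is an $x'>x$ with $F_n(x')>K+Q+F_n(S_n)$. Then (10) gives $F_n(x)>K+F_n(S_n)$. This proves (11).

*Step 3: The remaining costs.* We construct functions $D_n\le C_n^\theta$, with $D_0=0$, such that

$$v(\hat y,x)+L_n^+(\hat y)+\mathcal E_nD_{n-1}(\hat y)\le D_n(x). \tag{12}$$

Write $g_n=L_n^++\mathcal E_nD_{n-1}$. Since $\hat y\le u_n$, it suffices to show that

$$g_n(y)\le D_n(y)\ \text{ for }y\le u_n,\qquad v(\hat y,x)+D_n(\hat y)\le D_n(x). \tag{13}$$

*Case 1: $Q=0$.* Let $D_n$ be the lower convex envelope of $C_n^\theta$. By (10), $F_n$ is nonincreasing, so $S_n=T_n$ and $Z_n=u_n=U_n$. The second inequality in (13) then follows from Lemma 2(b).

On $[T_n,U_n]$, Lemma 2(c) gives $g_n\le G_n\le D_n$. For $y<T_n$, we have $L_n^+(y)\le L_n^+(T_n)+\sigma_n(T_n-y)$. By Lemma 2(a), or by $D_0=0$ if $n=1$,

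$$\mathcal E_nD_{n-1}(y)\le\mathcal E_nD_{n-1}(T_n)+(k-\sigma_n)(T_n-y).$$

Adding these inequalities and using Lemma 2(c), we get $g_n(y)\le G_n(T_n)+k(T_n-y)\le D_n(y)$.

*Case 2: $k=q=0$.* Let $D_n(x)=\inf_{x'\ge x}C_n^\theta(x')$. This function is nondecreasing, and it equals $\min H_n^\theta$ on $(-\infty,T_n]$. Since orders end at $S_n\le T_n$, the second inequality in (13) holds.

The function $g_n$ is nondecreasing and is at most $H_n^\theta$. Fix $y\le u_n$ and $x'\ge y$, and let $y'$ be an optimal decision at $x'$ in the $\theta$-problem. If $y'\ge x'$, then $C_n^\theta(x')\ge g_n(y')\ge g_n(y)$. If $y'<x'$, then

$$C_n^\theta(x')\ge\theta Q+\min H_n^\theta=H_n^\theta(u_n)\ge g_n(u_n)\ge g_n(y).$$

Taking the infimum over $x'$ gives the first inequality in (13).

Adding (11) and (12) shows, by induction, that the simple policy costs at most $D_n+R_n$. By (9), this is at most $C_n^\theta+P_n^\theta$. ∎

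**PROOF OF THEOREM 3.4:** Fix $N$ and $x$. Write $\varphi(\theta)=C_N^\theta(x)$ and $P(\theta)=P_N^\theta(x)$. The function $\varphi$ is nonnegative and nondecreasing. Using $\pi_\theta$ in the $\theta'$-problem gives

$$\varphi(\theta')\le\varphi(\theta)+(\theta'-\theta)P(\theta). \tag{14}$$

Thus $\varphi$ is concave, and $P=\varphi'$ almost everywhere. Consequently,

$$\int_0^\kappa e^\theta\bigl(\varphi(\theta)+P(\theta)\bigr)\,d\theta=\int_0^\kappa\bigl(e^\theta\varphi(\theta)\bigr)'\,d\theta\le e^\kappa\varphi(\kappa)\le e^\kappa C_N(x).$$

Since $\int_0^\kappa e^\theta d\theta=e^\kappa-1$, some $\theta$ satisfies $\varphi(\theta)+P(\theta)\le C_N(x)/(1-e^{-\kappa})$. Lemma 4 completes the proof. ∎

A finite search over $\theta$ comes arbitrarily close to this bound. Let $\eta=\kappa/m$, and let $\beta$ be the least value of $\varphi+P$ on $\{\eta,2\eta,\dots,m\eta\}$. Set $\varphi(0)=0$. By (14) and $\varphi(\eta)\ge\eta P(\eta)$, we have $\eta P(j\eta)\le\varphi(j\eta)-\varphi((j-1)\eta)$ for each $j$. Hence

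$$(1+\eta)\bigl(\beta-\varphi(j\eta)\bigr)\le\beta-\varphi((j-1)\eta).$$

The best of these $m$ simple policies is therefore within a factor $1/(1-(1+\kappa/m)^{-m})$ of optimal.

The next theorem gives the matching lower bound. Its proof is in the Appendix.

**THEOREM 3.5:** *Let $K>0$, $Q\ge0$, $k=q=0$, and $\gamma=1$. Let $m\ge2$ and $r=1/m$. There is an instance with $m+1$ periods, time-dependent piecewise linear costs, and demands taking at most two values, such that from the initial inventory $-1$:*

(a) *every simple policy costs at least $K(1-r)$;*

(b) *the optimal cost is at most $K(1-r)\bigl(1-(1-r)^m\bigr)+rK+mQ$.*

Let $\rho(K,Q,k,q)$ be the supremum, over all finite-horizon instances with these transaction costs and all initial levels, of the ratio between the least cost of a simple policy and the optimal cost. Instances with zero optimal cost are omitted.

**COROLLARY 3.6:** *For $K>0$ and $k,q\ge0$, we have $\rho(K,0,k,q)=e/(e-1)$. Moreover, $\rho(K,Q,0,0)\to e/(e-1)$ as $Q/K\to0$.*

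**PROOF:** The upper bounds follow from Theorem 3.4. For $k=q=0$, the lower bounds follow from Theorem 3.5 by letting $m\to\infty$ with $mQ/K\to0$.

For general $k$ and $q$, take the instance of Theorem 3.5, multiply the demands and the initial level by $\delta>0$, and replace $l_n(z)$ by $l_n(z/\delta)$. Assumption 1 holds when $\delta$ is small. Unit costs can only increase the cost of a simple policy, and they add $O(\delta)$ to the cost of the policy used in the proof of part (b). Let $\delta\to0$. ∎

## 4. CONCLUDING REMARKS

The transactions that $(K,Q)$-convexity leaves undetermined can save up to half of the cost of the $(t,T,U,u)$ policy, and never more. With a single fixed cost, an optimal policy can save up to a fraction $1/e$ of the cost of the best simple policy, and never more. These results concern the form of the policy rather than its computation, since the parameters are still obtained by dynamic programming.

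Two questions remain open. The first is the exact value of $\rho$ when both fixed costs are positive. Theorem 3.1 gives $\rho\le2$ in all cases. Without unit costs, Theorem 3.4 improves on this when $Q/K<1/\ln2-1\approx0.44$. We do not know whether $\rho\le e/(e-1)$ always holds.

The second concerns stationary data. Corollary 3.2 gives the factor 2 there, but our lower bounds use costs that change over time, so the sharp stationary constant may be smaller.

## APPENDIX

**PROOF OF THEOREM 3.3:** By symmetry, assume that $K\ge Q$. All demands are zero.

*Case 1: $Q=0$.* Choose $\alpha\in(K/2,K)$ and $M>1$ with $\alpha(1+1/M)<K$. Let $N=2$ and

$$L_1(y)=\alpha|1-y|,\qquad L_2(y)=\alpha|1+y/M|.$$

Then $t_1=1-K/\alpha<0<1=u_1$. For $y\le0$, we have $C_1(y)=\min\{K,L_1(y)\}$ and $L_1(y)+L_2(y)\ge2\alpha>K$, so $H_2(y)\ge K$. Since $H_2(1)=\alpha(1+1/M)<K$, it follows that $u_2>0$. Since $H_2(-M)\le K$, we also have $t_2<0$.

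The $(t,T,U,u)$ policy therefore stays at 0 in both periods and pays $2\alpha$. Returning to $-M$ and then ordering up to 1 costs $K$. Let $\alpha\uparrow K$.

*Case 2: $Q>0$.* Choose $\alpha\in[K,K+Q)$ and $M>1$ with $\alpha(1+1/M)\le K+Q$. Put

$$x_n=(-M)^n,\qquad L_n(y)=\alpha|1-y/x_n|.$$

For $n\ge2$, let $f_n=c(x_{n-1},x_n)$, which is $Q$ for even $n$ and $K$ for odd $n$. Let $\mu_n=\min H_n$ and $\mu_0=0$. Note that $\mu_1=0$ is attained at $x_1$.

We claim that, for $n\ge2$, the point $x_n$ minimizes $H_n$ and $\mu_n=\mu_{n-1}+f_n$. We argue by induction. Moving from $x_n$ to $x_{n-1}$ shows that $H_n(x_n)\le f_n+\mu_{n-1}$. It remains to prove that $H_n(y)\ge f_n+\mu_{n-1}$ for every $y$.

If $y/x_n\le0$, this follows from $L_n(y)\ge\alpha\ge f_n$. Otherwise, let $y'$ be an optimal decision at $y$ in period $n-1$. If $y'/x_n<y/x_n$, that move costs $f_n$, and the bound holds again. If $y'/x_n\ge y/x_n>0$, then

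$$L_n(y)+L_{n-1}(y')\ge\alpha(1-y/x_n)+\alpha(1+My/x_n)\ge2\alpha\ge K+Q.$$

Hence $H_n(y)\ge K+Q+\mu_{n-2}\ge f_n+\mu_{n-1}$. This proves the claim.

Next,

$$H_n(x_{n-1})\le\alpha(1+1/M)+\mu_{n-1}\le\mu_n+K+Q-f_n.$$

For even $n$, this gives $t_n\le x_{n-1}<0<x_n\le u_n$. For odd $n\ge3$, it gives $t_n\le x_n<0<x_{n-1}\le u_n$. The policy thus stays at 0 in periods $N,\dots,2$, and $B_N(0)\ge(N-1)\alpha$. On the other hand, $C_N(0)\le K+\mu_N\le K+N(K+Q)/2$. Let $N\to\infty$ and then $\alpha\uparrow K+Q$. ∎

**PROOF OF THEOREM 3.5:** We refer to period $i+1$ as *stage $i$*, for $i=0,\dots,m$. Define

$$a_i=(2m)^{m-i},\qquad\Lambda_i=Kr(1-r)^i,\qquad\Gamma_i=\sum_{j=1}^i\Lambda_j=K(1-r)-K(1-r)^{i+1}.$$

In stage $i\ge1$, the demand is $-a_i$ (an *inflow*) with probability $r$, and zero otherwise. The holding and penalty cost is

$$l_{i+1}(z)=\frac{\Lambda_i}{a_i}(z+a_i)^++\frac{2K}{a_i}(-z-a_i)^+.$$

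In stage 0, the demand is zero and $l_1(z)=K|z|$. For $i\ge1$, these definitions give

$$L_{i+1}(y)=\Lambda_i(1+r+y/a_i)\ \text{ for }y\ge-a_i,\qquad L_{i+1}(y)\ge K\ \text{ for }y\le-2a_i. \tag{15}$$

*Part (b).* The initial level is $-1=-a_m$. Consider the following policy. Until the first inflow, it chooses the decision $-a_i$ in stage $i$. The first inflow brings the inventory to zero, and from then on the policy always chooses the decision zero. If no inflow has occurred by stage 0, it orders up to zero.

This policy makes at most $m$ returns. By (15), it pays $r\Lambda_i$ in stage $i$ if no inflow has occurred earlier, and $(1+r)\Lambda_i$ otherwise. Its expected cost is therefore at most

$$mQ+r\Gamma_m+\sum_{i=1}^m r(1-r)^{m-i}\Gamma_{i-1}+K(1-r)^m.$$

Since $mr=1$, the last two terms add up to $K(1-r)(1-(1-r)^m)$. Since $\Gamma_m\le K$, part (b) follows.

*Part (a).* Fix a simple policy, and let $b_i(x)$ be its cost from stage $i$ onward. Define

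$$V_i(x)=\Gamma_i+K(1-r)^i\,\mathbf 1\{x\le-1\}.$$

Then $V_i\le K$ and $\Gamma_i\le K(1-r)$. For $0\le i\le m-1$, consider the statement

$$b_i(x)\ge V_i(x)\qquad\text{for all }x>-2a_{i+1}. \tag{16}$$

It holds for $i=0$, because from $x\le-1$ the policy either orders or pays $l_1\ge K$.

Suppose that (16) holds for $i-1$, where $1\le i\le m$. Let $j_i(y)=L_{i+1}(y)+E\{b_{i-1}(y-\xi_{i+1})\}$. Then

$$j_i(y)\ge K(1-r)\qquad\text{for all }y\le-1. \tag{17}$$

Indeed, for $y\le-2a_i$ this follows from (15). For $-2a_i<y\le-1$, the level remains at $y$ with probability $1-r$, so $j_i(y)\ge\Gamma_{i-1}+K(1-r)^i=K(1-r)$.

If moreover $i\le m-1$, then $-ra_i=-2a_{i+1}\le-2$. By (15), $L_{i+1}\ge\Lambda_i$ above this level, and hence

$$j_i(y)\ge\Lambda_i+E\{V_{i-1}(y-\xi_{i+1})\}\ge V_i(y)\qquad\text{for }y>-2a_{i+1}. \tag{18}$$

For $i\le m-1$, there are now two cases.

*Case 1: In stage $i$, the policy returns from some level $x\le-1$.* Because the policy is simple, it also returns from every higher level, to the same target. Every decision in this stage is therefore an order or is at most $-1$. By (17), $b_i\ge K(1-r)$ everywhere. Costs in earlier stages are nonnegative, so (a) follows.

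*Case 2: In stage $i$, the policy does not return from any level $x\le-1$.* Let $x>-2a_{i+1}$. There are three possibilities.

- The policy orders. It then pays at least $K\ge V_i(x)$.
- It stays put, or it returns to a level above $-1$. Then (18) gives $b_i(x)\ge V_i(x)$.
- It returns to a level at most $-1$. Then $x>-1$, and (17) gives $b_i(x)\ge K(1-r)\ge\Gamma_i=V_i(x)$.

Thus (16) holds for $i$.

By induction, either (a) has been established or (16) holds for $m-1$. In the latter case, (17) holds for $i=m$. From the initial level $-1$, the policy either orders or chooses a decision $y\le-1$. In both cases $b_m(-1)\ge K(1-r)$. ∎
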